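\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{The}{Theorem}[section]
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Def}[The]{Definition}
\newtheorem{Rem}[The]{Remark}
\newtheorem{Exa}[The]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Fbar}{\overline{F}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\YY}{\boldsymbol{Y}}
\newcommand{\mmu}{\boldsymbol{\mu}}
\newcommand{\ddelta}{\boldsymbol{\delta}}
\newcommand{\ttheta}{\boldsymbol{\theta}}
\newcommand{\aalpha}{\boldsymbol{\alpha}}
\newcommand{\One}{\boldsymbol{1}}
\newcommand{\Zero}{\boldsymbol{0}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}
\title{On the Closure Theorem for Rapidly Varying Densities: A Correction and a Short Proof}
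\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Li (2021) states that, for tail equivalent margins of Gumbel type, a locally uniform limit of a rescaled density can be integrated to give the limit of the rescaled joint survival function. We show by a bivariate example that this is false as stated, and we give a short, copula-free proof of the exact version: given the locally uniform limit, the conclusion holds with a finite value if and only if a tightness condition holds. Tightness is automatic when the marginal tails are at most of the order of the scaling function, when the density is log-concave and its limit is integrable on the positive orthant, and under the boundary continuity on which the original proof relies. We also prove a corrected limit formula for skew-elliptical distributions with eventually non-increasing generators in the quadratic Gumbel domain of attraction. That limit is finite exactly when an explicit vector is positive.
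\end{abstract}

\section{Introduction and preliminaries}

Multivariate models are usually given by densities, so one wants to know when a tail limit for a density can be integrated. For heavy tails, such closure theorems are due to de Haan and Omey \cite{HO} and de Haan and Resnick \cite{HR}; see \cite{Li25} for an operator version. For light tails, Li \cite[Theorem 2.9]{Li} states the following. Let $\XX$ have a density $f$ on $\R^d$ with tail equivalent margins of Gumbel type. Suppose that, for suitable scaling functions $m$ and $W=V^\kappa$,
\begin{equation}\label{H}
h_t(\ww):=\frac{m^d(t)\,f(t\One+m(t)\ww)}{W(t)}\to\lambda(\ww)\in(0,\infty),\quad t\to\infty,
\end{equation}
locally uniformly in $\ww\in\R^d$. The asserted conclusion is that $\XX$ has a rapidly varying tail, with
\begin{equation}\label{C}
S_t(\xx):=\frac{\P(\XX>t\One+m(t)\xx)}{W(t)}\to\Lambda(\xx):=\int_{[\xx,\infty)}\lambda(\ww)\dd\ww,\quad \xx\in\R^d.
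\end{equation}
Finiteness of the limit is part of the definition of rapid variation in \cite{Li}. The argument there passes to the copula, applies a differentiation formula of Li and Hua \cite{LH}, integrates that formula, and passes back.

This statement cannot be proved at its printed strength, because it is false. In Example \ref{ex}, all the assumptions of \cite{Li} hold and $\Lambda$ is finite, yet $S_t(\xx)$ tends to a different function, or to infinity. The reason is that \eqref{H} sees only points within distance $O(m(t))$ of the diagonal, and the rest of the orthant may carry as much probability or more. In the heavy-tailed case, uniformity on the compact unit sphere controls every ray. The corresponding cross-section here is $\{\ww:\min_iw_i=0\}$, which is unbounded for $d\ge2$.

The purpose of this paper is to prove the conclusion, by a much shorter argument, in every case in which it is true. Theorem \ref{main} shows that, under \eqref{H}, the limit \eqref{C} holds and is finite if and only if a tightness condition holds. The proof splits the orthant into a box and a remainder, and it uses no copula, no assumption on the margins and no cited result. Proposition \ref{crit} gives three criteria for tightness. Under the first, which is the case of first-order tail dependence, Li's statement is true as printed. The third is the additional property that the proof in \cite{Li} uses. Proposition \ref{sharp} shows that, for $d\ge2$ and outside the first case, the marginal assumptions and \eqref{H} never suffice by themselves.

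The method is the classical passage from local to global convergence of densities, in the spirit of Scheff\'e \cite{Sch}. That higher-order tail limits can put mass on lines through infinity is known from hidden regular variation \cite{MR,DMR}. That higher-order tail expansions of copulas can be discontinuous is due to Jaworski \cite{Jaw}, as recalled in \cite{Sib}. Our counterexample shows that this can happen even when the tail density converges locally uniformly. We are not aware of an earlier correction of \cite{Li}.

Section 2 contains the closure theorem and the counterexamples. Section 3 treats skew-elliptical distributions, whose tail densities were studied in \cite{JL}. It recovers the limit formula of \cite{Li} for one range of skewness parameters and corrects it for the other. Section 4 has closing remarks. We end this section with notation.

Vectors are rows, inequalities between them are componentwise, $\One=(1,\dots,1)$, and $x_+=\max\{x,0\}$. Limits in $t$ are taken as $t\to\infty$. Throughout, $m$ is \emph{self-neglecting}: it is positive and measurable, $m(t)=o(t)$, and $m(t+m(t)x)\sim m(t)$ for each real $x$. Also, $W=V^\kappa$ with $\kappa>0$ and $V\in\Gamma_{-1}(m)$. This means that $W$ is measurable and eventually positive, and
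\begin{equation}\label{W}
W(t+m(t)x)\sim e^{-\kappa x}W(t),\quad x\in\R.
\end{equation}

\section{Closure for rapidly varying densities}

Let $\XX$ have distribution $F$, density $f$, marginal densities $f_i$ and marginal survival functions $\Fbar_i$. The marginal setting of \cite[Section 2]{Li} is the following. We assume it only where we say so.
\begin{itemize}
\item[(M)] The $f_i$ are continuous, $m\sim\Fbar_1/f_1$, and there are constants $a_i>0$, with $a_1=1$, such that locally uniformly in $x\in\R$,
\[
\frac{m(t+m(t)x)}{m(t)}\to1,\qquad \frac{f_i(t+m(t)x)}{f_1(t)}\to a_ie^{-x},\quad 1\le i\le d.
\]
\end{itemize}
Under (M) we have $\Fbar_i\sim a_i\Fbar_1\sim a_imf_1$, and therefore
\begin{equation}\label{marg}
\Fbar_i(t+m(t)x)\sim a_ie^{-x}\,\Fbar_1(t),\quad x\in\R.
\end{equation}
We write $\widehat C$ for the survival copula, so that $\P(\XX>\yy)=\widehat C(\Fbar_1(y_1),\dots,\Fbar_d(y_d))$.

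\begin{Def}
For $\xx\in\R^d$ and $K>0$, let
\[
R_t(\xx,K)=\frac{\P\big(\XX>t\One+m(t)\xx,\ \max_iX_i>t+m(t)K\big)}{W(t)},
\]
and let $\tau(K)=\limsup_{t\to\infty}R_t(\Zero,K)$. We say that $F$ has a \emph{tight tail} if $\tau(K)\to0$ as $K\to\infty$.
\end{Def}

Note that $R_t(\Zero,K)$ is the integral of $h_t$ over $\{\ww>\Zero:\max_iw_i>K\}$.

\begin{Pro}\label{crit}
Each of the following conditions implies that $F$ has a tight tail.
\begin{enumerate}
\item[(a)] $\Fbar_i(t)=O(W(t))$ for $1\le i\le d$.
\item[(b)] The density $f$ is log-concave, \eqref{H} holds locally uniformly, and $\Lambda(\Zero)<\infty$.
\item[(c)] Condition (M) holds, the limit $b(\ww)=\lim_{t\to\infty}\widehat C(\Fbar_1(t)\ww)/W(t)$ exists on $(0,\infty)^d$, and $b(\ww)\to0$ when one coordinate tends to $0$ and the others stay fixed.
\end{enumerate}
\end{Pro}

\begin{proof}
(a) If $\sum_i\Fbar_i\le AW$ eventually, then the union bound and \eqref{W} give
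\[
\tau(K)\le\limsup_{t\to\infty}\frac{\sum_i\Fbar_i(t+m(t)K)}{W(t)}\le Ae^{-\kappa K}.
\]

(b) We use the standard exponential envelope for convergent log-concave functions; compare \cite{CS}. The limit $\lambda$ is positive and log-concave, hence continuous. The convex set $\{\ww\ge\Zero:\lambda(\ww)\ge\lambda(\Zero)/3\}$ has nonempty interior and finite volume, so it lies in some cube $[0,r)^d$. For large $t$, it follows that $h_t(\ww)\le h_t(\Zero)/2$ whenever $\ww\ge\Zero$ and $\max_iw_i=r$. Concavity of $\log h_t$ along rays then gives, for large $t$,
\[
h_t(\ww)\le2\lambda(\Zero)\,2^{-\max_iw_i/r},\qquad \ww\ge\Zero,\ \max_iw_i\ge r.
\]
This bound is integrable and does not depend on $t$.

(c) By the union bound, \eqref{marg} and the monotonicity of $\widehat C$,
\[
\tau(K)\le\sum_{i=1}^db(2a_1,\dots,2a_{i-1},\,2a_ie^{-K},\,2a_{i+1},\dots,2a_d)\to0,\quad K\to\infty.\qedhere
\]
\end{proof}

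We now come to the closure theorem.

\begin{The}\label{main}
Suppose that \eqref{H} holds locally uniformly in $\ww\in\R^d$.
\begin{enumerate}
\item For every $\xx\in\R^d$, $\liminf_{t\to\infty}S_t(\xx)\ge\Lambda(\xx)$. In particular, $S_t(\xx)\to\infty$ if $\Lambda(\xx)=\infty$.
\item The relation
\[
\lim_{t\to\infty}\frac{\P(\XX>t\One+m(t)\xx)}{V^\kappa(t)}=\int_{[\xx,\infty)}\lambda(\ww)\dd\ww<\infty
\]
holds for all $\xx\in\R^d$ if and only if $F$ has a tight tail. In particular, it holds under each of the conditions (a), (b), (c).
\end{enumerate}
\end{The}

\begin{proof}
Fix $\xx$, and let $B_K=\{\ww>\xx:\max_iw_i\le K\}$. A change of variables gives
\begin{equation}\label{split}
S_t(\xx)=\int_{B_K}h_t(\ww)\dd\ww+R_t(\xx,K).
\end{equation}
Since $B_K$ is bounded and each $h_t$ is integrable, the integral tends to $\int_{B_K}\lambda<\infty$ as $t\to\infty$. This limit increases to $\Lambda(\xx)$ as $K\to\infty$. As $R_t\ge0$, (1) follows.

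If $S_t(\Zero)\to\Lambda(\Zero)<\infty$, then \eqref{split} with $\xx=\Zero$ gives $\tau(K)=\Lambda(\Zero)-\int_{B_K}\lambda$, which tends to $0$. So tightness is necessary.

Conversely, suppose that the tail is tight. Choose $z>0$ with $\xx\ge-z\One$, and put $s=t-m(t)z$. Then $s\to\infty$ and $m(s)\sim m(t)$, so $s+m(s)K\le t+m(t)K$ for large $t$. Hence $R_t(\xx,K)\le R_s(\Zero,K)\,W(s)/W(t)$, and \eqref{W} and \eqref{split} yield
\[
\limsup_{t\to\infty}S_t(\xx)\le\int_{B_K}\lambda(\ww)\dd\ww+e^{\kappa z}\tau(K).
\]
The right side is finite for large $K$ and tends to $\Lambda(\xx)$ as $K\to\infty$. Together with (1), this proves (2).
\end{proof}

\begin{Rem}\label{rem}
\begin{enumerate}
\item Under (M), condition (a) reduces to $\Fbar_1=O(W)$. Part (1) of the theorem always gives $W=O(\Fbar_1)$. So (a) is the case of first-order tail dependence, and there \cite[Theorem 2.9]{Li} is true as printed.
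\item The function $b$ in (c) is the tail dependence function $b_U$ of \cite{Li}. The proof in \cite{Li} rests on Proposition 2.8 of that paper, which assumes that $b_U$ exists. Equation (2.9) in the proof of that proposition then uses the continuity of $b_U$ up to the coordinate hyperplanes. Neither property follows from the hypotheses, as the next example shows. If both are added, Theorem \ref{main} under (c) gives the result.
\item Under (M) and \eqref{H}, condition (c) is also necessary. Let $w_i=a_ie^{-x_i}$ and $\epsilon>0$. By \eqref{marg}, the ratio $\widehat C(\Fbar_1(t)\ww)/W(t)$ eventually lies between $S_t(\xx+\epsilon\One)$ and $S_t(\xx-\epsilon\One)$. So if \eqref{C} holds with $\Lambda$ finite, then $b(\ww)=\Lambda(\xx)$, which tends to $0$ as any $x_i\to\infty$.
\end{enumerate}
\end{Rem}

\begin{Exa}\label{ex}
Fix $0<\beta\le1/2$, and let $\psi(z)=z(1-z)_+$. Define $p$ on $[0,1]^2$ by $p(0,v)=0$ and
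\[
p(u,v)=u^\beta(1-2u)_+\,\psi\big(v/u^{3/2}\big),\quad u>0.
\]
Then $p$ is continuous, $0\le p\le1/4$, and $p$ vanishes outside the cusp $\{u<1/2,\ v<u^{3/2}\}$. Put
\begin{align*}
c(u,v)={}&1-(1-2u)(1-2v)\\
&+p(u,v)+p(1-u,1-v)-p(1-u,v)-p(u,1-v).
\end{align*}
The first line is nonnegative, and it is at least $1$ wherever a subtracted term is nonzero. So $c\ge0$. The four terms in $p$ cancel on integration over either variable. Thus $c$ is a copula density. It is continuous on the closed square, $c(1-u,1-v)=c(u,v)$, and
\[
c(u,v)=2u+2v-4uv+p(u,v),\qquad 0\le u,v\le1/2.
\]
For fixed $\ww\ge\Zero$ we have $p(s\ww)=0$ for all small $s$, and the threshold for $s$ is uniform on compact subsets of $(0,\infty)^2$. So the copula has the positive tail density $\lim_{s\to0}c(\One-s\ww)/s=2(w_1+w_2)$ on all of $[0,\infty)^2\setminus\{\Zero\}$, as \cite[Definition 1.1]{Li} requires.

Let $\XX$ have this copula and Laplace margins $f_i(y)=e^{-|y|}/2$. Then (M) holds with $m=1$. Take $V(t)=\Fbar_1(t)$ and $\kappa=3$, and write $s=V(t)=e^{-t}/2$. Locally uniformly in $\ww$,
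\[
h_t(\ww)=\frac{c(se^{-w_1},se^{-w_2})}{s}\,e^{-w_1-w_2}\to2(e^{-w_1}+e^{-w_2})\,e^{-w_1-w_2}.
\]
All the hypotheses of \cite[Theorem 2.9]{Li} therefore hold, and $\Lambda(\xx)=e^{-2x_1-x_2}+e^{-x_1-2x_2}$.

On the other hand, $\int_0^1\psi=1/6$. So for $u,v\le1/2$ with $u^{3/2}\le v$,
\[
\widehat C(u,v)=u^2v+uv^2-u^2v^2+\frac16\int_0^u(1-2r)\,r^{\beta+3/2}\dd r.
\]
Substituting $u=se^{-x_1}$ and $v=se^{-x_2}$ and dividing by $s^3$, we find
\[
\lim_{t\to\infty}S_t(\xx)=
\begin{cases}
\Lambda(\xx)+e^{-3x_1}/18&\text{if }\beta=1/2,\\
\infty&\text{if }\beta<1/2.
\end{cases}
\]
Hence \eqref{C} fails at every $\xx$. For $\beta=1/2$, the tail dependence function exists and equals $w_1w_2(w_1+w_2)+w_1^3/18$ on $(0,\infty)^2$, so \cite[Proposition 2.8]{Li} fails as well.
\end{Exa}

The same failure can be produced for every scaling that is not covered by (a).

\begin{Pro}\label{sharp}
Let $d\ge2$. Suppose that $f$ satisfies (M), that \eqref{H} holds locally uniformly, and that $\limsup_{t\to\infty}\Fbar_1(t)/W(t)=\infty$. Then there is a density $\tilde f$ that satisfies (M) and, locally uniformly, \eqref{H}, with the same $m$ and $W$ and with a constant multiple of $\lambda$, but for which $\limsup_{t\to\infty}S_t(\Zero)=\infty$.
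\end{Pro}

\begin{proof}
Write $m_n=m(t_n)$. By the assumption and (M), we can choose $t_n\ge n$ inductively so that the intervals $I_n=[t_n,t_n+(n+1)m_n]$ are disjoint, $nW(t_n)\le e^{-2n}\Fbar_1(t_n)$, and
\[
f_i\ge\tfrac12a_ie^{-n-1}\,\Fbar_1(t_n)/m_n\quad\text{on }I_n,\quad1\le i\le d.
\]
Take a continuous probability density $\chi$ that vanishes outside $(0,1)^d$, and let
\[
p_n(\yy)=\frac{nW(t_n)}{m_n^d}\,\chi\Big(\frac{\yy-t_n\One}{m_n}-(n,0,\dots,0)\Big).
\]
Its mass is $nW(t_n)\le e^{-2n}$, so $\tilde f=\gamma(f+\sum_np_n)$ is a probability density for some $\gamma>0$. For this density, $S_{t_n}(\Zero)\ge\gamma n$. The $i$th marginal of $p_n$ is continuous, vanishes off $I_n$, and is at most $\|\chi\|_\infty nW(t_n)/m_n\le Ae^{-n}f_i$ on $I_n$, where $A$ does not depend on $n$. Hence $\tilde f_i\sim\gamma f_i$, and (M) is preserved.

For \eqref{H}, it suffices to show that, for fixed $K$ and large $t$, every $p_n$ vanishes on $t\One+m(t)[-K,K]^d$. Otherwise there are points $\yy$ in these cubes, along a sequence $t\to\infty$, with $p_n(\yy)>0$ and necessarily $n\to\infty$. Since $|y_2-t|\le Km(t)$ and $|y_2-t_n|\le m_n$, (M) gives $m(t)\sim m(y_2)\sim m_n$. This contradicts $(n-1)m_n\le y_1-y_2\le2Km(t)$.
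\end{proof}

\section{Closure for skew-elliptical distributions}

The results on skew-elliptical tails in \cite{Li} are deduced from the closure theorem, so they too need a new proof. Let $\YY$ have the skew-elliptical density \cite{BD}
\begin{equation}\label{SE}
f(\yy)=2|\Sigma|^{-1/2}\int_{-\infty}^{(\yy-\mmu)\ttheta^\top}g\big(r^2+(\yy-\mmu)\Sigma^{-1}(\yy-\mmu)^\top\big)\dd r.
\end{equation}
Here $\mmu\in\R^d$, $\Sigma$ is positive definite, $g$ is a $(d+1)$-dimensional density generator, and $\ttheta=\ddelta\Sigma^{-1}/(1-\ddelta\Sigma^{-1}\ddelta^\top)^{1/2}$ for a skewness vector $\ddelta$ with $\ddelta\Sigma^{-1}\ddelta^\top<1$. We assume the following.
\begin{itemize}
\item[(G)] The function $g$ is eventually positive and non-increasing, and for all $q>0$ and $x\in\R$,
\[
g\big(q(t+m(t)x)^2\big)\sim e^{-qx}g(qt^2).
\]
\end{itemize}
Eventual monotonicity is a standing assumption on generators in \cite{Li}. The displayed relation is the case $Q={\rm diag}(q,0,\dots,0)$ of the quadratic max-domain of attraction condition in \cite[Definition 3.1]{Li}.

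We use two facts about a positive, measurable, slowly varying function $L$ \cite[Theorems 1.2.1 and 1.5.6]{BGT}. First, $L(qs)/L(s)\to1$ as $s\to\infty$, locally uniformly in $q>0$. Second, Potter's bound $L(s')\le\frac32(s'/s)^{1/2}L(s)$ holds for $s'\ge s$ once $s$ is large.

\begin{Lem}\label{gen}
Assume (G). Let $s_t/t^2$ tend to a positive constant, and put
\[
L_t=2tm(t),\qquad\phi_t(x)=g(s_t+L_tx)/g(s_t).
\]
Then $\phi_t(x)\to e^{-x}$ locally uniformly in $x\in\R$. Moreover, for each $K\ge0$ there is a constant $A$ such that, for all large $t$,
\begin{equation}\label{env}
\phi_t(x-K)\le Ae^{-\sqrt x/3},\quad x\ge0.
\end{equation}
\end{Lem}

\begin{proof}
Let $L(s)=2\sqrt s\,m(\sqrt s)$, so that $L(t^2)=L_t$ and $L(s)=o(s)$. We have $q(t+m(t)x/q)^2=qt^2+L_t(x+o(1))$. By (G) and the monotonicity of $g$, therefore,
\begin{equation}\label{gamma}
g(qs+L(s)x)/g(qs)\to e^{-x},\quad s\to\infty,
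\end{equation}
for each $q>0$. The convergence is locally uniform in $x$, since the functions are monotone and the limit is continuous. The case $q=1$, applied at the point $qs$, shows that \eqref{gamma} also holds with $L(qs)$ in place of $L(s)$. By monotonicity this forces $L(qs)\sim L(s)$. So $L$ is slowly varying, $L(s_t)\sim L_t$, and the first claim follows from the case $q=1$.

That case also gives $g(s+L(s))\le g(s)/2$ for large $s$. For large $t$ we have $L_t\le s_t$, so Potter's bound gives $L(s)\le2L_t\sqrt{1+x}$ for all $x\ge0$ and $s\in[s_t,s_t+L_tx]$. Each step of length $2L_t\sqrt{1+x}$ in this interval thus at least halves $g$. The number of steps that fit is $\lfloor x/(2\sqrt{1+x})\rfloor\ge(\sqrt x-3)/2$. Hence $\phi_t(x)\le3e^{-\sqrt x/3}$ for $x\ge0$. Since also $\phi_t\le2e^K$ on $[-K,0]$ for large $t$, \eqref{env} follows.
\end{proof}

\begin{The}\label{skew}
Let $\YY$ have the density \eqref{SE}, and assume (G). Put
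\[
\aalpha=\One\Sigma^{-1}+\min\{\One\ttheta^\top,0\}\,\ttheta,\qquad\kappa=\aalpha\One^\top>0,\qquad W(t)=m^d(t)f(t\One).
\]
Then $W$ satisfies \eqref{W}, and \eqref{H} holds locally uniformly with $\lambda(\ww)=e^{-\ww\aalpha^\top}$. For every $\xx\in\R^d$,
\[
\lim_{t\to\infty}\frac{\P(\YY>t\One+m(t)\xx)}{W(t)}=\int_{[\xx,\infty)}e^{-\ww\aalpha^\top}\dd\ww.
\]
The limit equals $e^{-\xx\aalpha^\top}/\prod_i\alpha_i$ if all $\alpha_i>0$, and it is infinite otherwise.
\end{The}

\begin{proof}
Let $\ell_t=(t\One-\mmu)\ttheta^\top$, $r_t=(-\ell_t)_+$ and $L_t=2tm(t)$, and set
\begin{align*}
s_t&=r_t^2+(t\One-\mmu)\Sigma^{-1}(t\One-\mmu)^\top,&\aalpha_t&=(\One-\mmu/t)\Sigma^{-1}-(r_t/t)\ttheta,\\
\gamma_t&=r_t/(r_t+\sqrt{L_t}),&\epsilon_t&=m(t)/\sqrt{L_t}.
\end{align*}
Then $s_t/t^2\to\kappa$, $\aalpha_t\to\aalpha$, $0\le\gamma_t<1$ and $\epsilon_t\to0$. In \eqref{SE}, take $\yy=t\One+m(t)\ww$ and substitute $r=m(t)\ww\ttheta^\top-r_t-\sqrt{L_t}(1-\gamma_t)u$. The new variable $u$ ranges over $J_t=[-(\ell_t)_+/\sqrt{L_t},\infty)$, which does not depend on $\ww$. Expanding the squares and using $r_t(1-\gamma_t)=\gamma_t\sqrt{L_t}$, we see that the argument of $g$ becomes $s_t+L_tE_t(u,\ww)$, where
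\[
E_t(u,\ww)=\ww\aalpha_t^\top+2\gamma_tu+\big\{(1-\gamma_t)u-\epsilon_t\ww\ttheta^\top\big\}^2+\epsilon_t^2\,\ww\Sigma^{-1}\ww^\top.
\]
With $\phi_t$ as in Lemma \ref{gen}, it follows that
\[
h_t(\ww)=\frac{f(t\One+m(t)\ww)}{f(t\One)}=\frac{G_t(\ww)}{G_t(\Zero)},\qquad G_t(\ww)=\int_{J_t}\phi_t\big(E_t(u,\ww)\big)\dd u.
\]
If $\gamma_t>0$, then $J_t=[0,\infty)$. So $\gamma_tu=\gamma_t|u|$ on $J_t$ in all cases, and the inequality $v^2\ge|v|-1$ gives
\begin{equation}\label{low}
E_t(u,\ww)\ge|u|+\ww\aalpha_t^\top-\epsilon_t|\ww\ttheta^\top|-1,\quad u\in J_t.
\end{equation}

First let $\ww$ range over a compact set. By Lemma \ref{gen}, the difference
\[
\phi_t\big(E_t(u,\ww)\big)-e^{-\ww\aalpha^\top}e^{-E_t(u,\Zero)}
\]
tends to $0$ uniformly in $\ww$ and in bounded $u\in J_t$. By \eqref{env} and \eqref{low}, both terms are at most a constant times $e^{-\sqrt{|u|}/3}$ on $J_t$. Hence $G_t(\ww)-e^{-\ww\aalpha^\top}N_t\to0$ uniformly in $\ww$, where $N_t=\int_{J_t}e^{-E_t(u,\Zero)}\dd u$. Since $E_t(u,\Zero)\le2$ for $0\le u\le1$, we have $N_t\ge e^{-2}$. This proves \eqref{H}, and taking $\ww=x\One$ gives \eqref{W}.

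If some $\alpha_i\le0$, then $\Lambda\equiv\infty$, and Theorem \ref{main} (1) applies. Otherwise let $\rho=\frac12\min_i\alpha_i$. For large $t$ and all $\ww\ge\Zero$, \eqref{low} gives $E_t(u,\ww)\ge|u|+\rho\ww\One^\top-1$. By \eqref{env} and the lower bound on $N_t$, there is then a constant $A'$ with
\[
h_t(\ww)\le A'\int_\R\exp\Big(-\tfrac13\sqrt{|u|+\rho\ww\One^\top}\Big)\dd u,\quad\ww\ge\Zero.
\]
This bound is integrable over $[0,\infty)^d$ and does not depend on $t$. So the tail is tight, and Theorem \ref{main} (2) applies.
\end{proof}

\begin{Rem}
\begin{enumerate}
\item If $\One\ttheta^\top\ge0$, then $\aalpha=\One\Sigma^{-1}$. After a constant is absorbed into $V$, Theorem \ref{skew} gives the limit formulas of \cite[Theorems 3.6 and 3.8]{Li}, without the sign conditions (i) and (ii) imposed there. The joint tail limit is finite only if $\One\Sigma^{-1}>\Zero$, which is Savage's condition \cite{Sav} for the normal distribution.
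\item If $\One\ttheta^\top<0$, then $\aalpha\ne\One\Sigma^{-1}$, and the tail density stated in \cite{Li} is incorrect. For example, take the bivariate skew-normal distribution with $\Sigma=I$, $\ddelta=(-\frac12,-\frac12)$ and $m(t)=1/t$. It satisfies condition (ii) of \cite{Li}, and $\aalpha=(2,2)$. Thus $\P(\YY>t\One+\xx/t)/\P(\YY>t\One)\to e^{-2x_1-2x_2}$, whereas the formula in \cite{Li} gives $e^{-x_1-x_2}$.
\item Joint tail asymptotics for symmetric elliptical vectors with radius in the Gumbel domain of attraction are due to Hashorva \cite{Has}. The dependence of the tail on the sign of the skewness was found for the bivariate skew-normal distribution by Fung and Seneta \cite{FS}. Combining Potter bounds with dominated convergence follows the pattern of \cite{HR}.
\end{enumerate}
\end{Rem}

\section{Concluding remarks}

Local uniform convergence of a rescaled light-tailed density always gives the lower bound in \eqref{C}. A matching finite upper bound holds exactly when no probability of order $W(t)$ escapes from the diagonal inside the orthant. Under first-order tail dependence the margins rule out such an escape. At higher orders they do not, and one needs information on the joint law away from the diagonal, such as log-concavity or the skew-elliptical form.

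When $\Lambda$ is infinite, we have shown only that $W$ is too small to normalize the joint tail. We have not determined the correct normalization in that case. For symmetric elliptical distributions, see \cite{Has}.

\end{document}
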